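# How Many Models Does a Backdoor Certificate Need? A Sharp Bound for Every Smoothing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** RAB (Weber et al.) certifies a prediction against backdoor attacks by training $N$ models on noisy copies of the training set. With Gaussian noise, the number of certified poisons grows only logarithmically in $N$. We show that in general no other noise avoids this cost. Our lower bounds hold for every base learner and every additive smoothing distribution, with no assumption of independence, finite variance or a density.

We construct a task with $M$ concepts and $n$ examples on which certifying $r$ copies of a pattern of norm $\rho$ has a sharp threshold at $r\rho^2=n\log N/\log M$. Below the threshold, Gaussian RAB certifies almost every prediction. Above it, no smoothing distribution does noticeably better than a constant classifier. On this task Gaussian noise is therefore optimal, including the leading constant.

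For linear classifiers on Gaussian features in $\mathbb R^d$, we prove a bound of the same form for confident votes. There, a constant poisoning rate requires $e^{\Omega(d)}$ models when $n=\Theta(d)$, although a single polynomial-time model certifies it without smoothing.

## 1. Introduction

A backdoor attacker adds a pattern to some training examples in order to control later predictions. Weber et al. [1] introduced a certified defense, RAB. It adds noise to the training set, trains a model, repeats this $N$ times, and turns the vote into a certificate. Their robustness condition applies to any smoothing distribution, and they show that it is tight once the distribution and the class probabilities are fixed.

Tightness in this sense does not say how good the method can be. The defender chooses both the noise and the learner, and these choices determine the class probabilities. Weber et al. leave the comparison of smoothing distributions to future work, and they name the cost of training many models as a major limitation. Later work has added subsampling and several other noises [3, 4, 5]. Many more are conceivable: noise can be heavy-tailed, supported on a lattice, or correlated across examples so that it cancels in the statistics the learner needs. This leads to our question: *can any smoothing distribution certify more than Gaussian noise with the same number of models?*

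Our **first contribution** is a general limit on what a noisy training set can reveal. Suppose the noise supports a certificate against $r$ copies of a pattern of norm $\rho$. Then, on enough of the noise draws to decide the vote, a feature of unit variance passes only about $n\log N/(r\rho^2)$ nats to the learner.

Our **second contribution** is a task on which this limit is exact. Certification is possible essentially when
$$N\ \ge\ M^{\,r\rho^2/n},$$
and Gaussian noise attains the bound. The exponent depends on $r$ and $n$ only through the poisoning rate $r/n$, so more data does not raise the certifiable rate.

Our **third contribution** shows that the obstruction already occurs for linear classifiers. Both tasks are easy to defend by other means, so the obstruction belongs to the certification method.

**Summary of Technical Contributions.**

- We bound the information that passes through any noise that supports a certificate (Theorem 1).
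- We determine a sharp threshold for certification over all smoothing distributions, base learners and vote margins (Theorem 2).
- For halfspaces, we give matching lower and upper bounds and an exponential separation from a deterministic certificate (Theorems 3 and 4).

**Outline.** Section 2 gives background and Section 3 defines the model. Section 4 states the general bound, which Sections 5 and 6 apply. Sections 7 to 9 cover related work, limitations and conclusions. Full proofs are in the appendices.

## 2. Background

### 2.1 The RAB certificate

We consider labels in $\{\pm1\}$. Let $Z$ be the noise added to the training features, and let $p_A$ be a lower bound on the probability of the predicted class. The condition of [1, Theorem 1] certifies a perturbation $\Delta$ when every test of $Z$ against $Z+\Delta$ with type I error at most $1-p_A$ has type II error above $1/2$. It is stated for independent rows, but its Neyman–Pearson proof applies to any joint law.

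If the entries of $Z$ are independent $\mathcal N(0,\sigma^2)$, then $r$ copies of a pattern of norm $\rho$ are certified when
$$\sqrt r\,\rho<\sigma\,\Phi^{-1}(p_A). \tag{1}$$
With $N$ unanimous votes and error tolerance $\alpha$, the Clopper–Pearson bound is $p_A=\alpha^{1/N}$. For fixed $\alpha$ we have $\Phi^{-1}(\alpha^{1/N})^2=(2+o(1))\log N$. This ceiling for a fixed $\sigma$ is well known [2].

### 2.2 Standard tools

For $G\ge0$, let $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. We use the following facts.

- **(F1)** $\mathrm{Ent}(G)=\inf_{c>0}\mathbb E[G\log(G/c)-G+c]$, and the integrand is nonnegative [18]. Under a product measure, $\mathrm{Ent}(G)$ is at most the sum of its expected entropies in the single coordinates.
- **(F2)** If $1\le s'\le s$, a tensor product of positive contractions from $L^{s'}$ to $L^{s}$ is a contraction. This follows from Minkowski's inequality.
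- **(F3)** For independent uniform signs $A_i$, a bounded set $T$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$, we have $\mathbb E\sup_{t\in T}\sum_i A_i\psi(t_i)\le\mathbb E\sup_{t\in T}\sum_i A_it_i$ [21].
- **(F4)** A uniformly random $M\times M$ sign matrix has expected operator norm $O(\sqrt M)$ [22].

## 3. Threat Model and Method Overview

### 3.1 Notation

Logarithms are natural. A training set $\mathcal D=(X,\mathbf y)$ has features $X\in\mathbb R^{n\times d}$ and labels $\mathbf y\in\{\pm1\}^n$. A *task* consists of a feature distribution and $M$ labeling functions, called concepts. One concept is drawn uniformly. It labels $n$ independent training examples and an independent test example $(x,y)$.

### 3.2 Threat model and pipelines

An *$(r,\rho)$-backdoor* is a matrix $\Delta=S\delta^\top$, where $S\in\{0,1\}^n$ has at most $r$ ones and $\|\delta\|_2\le\rho$. Here $1\le r\le n$ is an integer. This is the single-pattern attack of [1], so our lower bounds also hold for attackers who may use distinct patterns.

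Call $p$ a *certifying level* for $Z$ if, for every $(r,\rho)$-backdoor $\Delta$ and every measurable $\phi$ with values in $[0,1]$,
$$\mathbb E\phi(Z)\ge p\quad\Longrightarrow\quad\mathbb E\phi(Z+\Delta)>\tfrac12. \tag{2}$$
This restates the condition in Section 2.1. It is preserved when $p$ increases or $Z$ is translated, and it forces $p>1/2$.

A *pipeline* has three parts.

1. **Noise.** This is any random matrix $Z\in\mathbb R^{n\times d}$ that is independent of the data.
2. **Base classifier.** This is any, possibly randomized, map $h(x,\mathcal D)\in\{\pm1\}$. It may include denoising, independent test-time noise, or the hash-based augmentation of [1]. We write $\bar h$ for its mean over its own randomness, and $q(y\mid x,\mathcal D)=\mathbb P(h(x,\mathcal D+Z)=y)$.
3. **Confidence bound.** This is any function $\ell$ with $\mathbb P(\ell(\mathrm{Bin}(N,q))>q)\le\alpha$ for all $q$.

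All three may be tailored to the task. The pipeline trains $N$ independent models. It certifies the majority label if $p_A=\ell(\text{votes for that label})$ is a certifying level.

The *certified accuracy* is the probability that the pipeline certifies the correct label. We evaluate it on unpoisoned data, since the attacker may always choose $\delta=0$.

### 3.3 Method overview

The first step removes the sampling, using the fact that $N$ votes cannot resolve probabilities much more finely than $1/N$.

**Lemma 1.** Let $0<\xi\le1/4$. Either the certified accuracy is at most $\alpha+2N\xi$, or there is a certifying level $p\in[\frac12+\xi,1-\xi]$ such that it is at most
$$\alpha+2N\xi+\mathbb P\big(q(y\mid x,\mathcal D)\ge p\big).$$
If the pipeline accepts only $p_A\ge\frac12+\varepsilon$, we may also take $p\ge\frac12+\varepsilon$.

The main difficulty is that (2) is a weak condition. It permits noise that is zero almost half of the time, so it gives no useful bound on mutual information. It also permits votes that are only barely above $1/2$.

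We therefore split the noise draws according to how much they reveal about the data. A random backdoor makes the revealing draws easy to detect, so (2) limits their total probability. The limit is smaller than the vote margin. The remaining draws must then get the prediction right by themselves, and they reveal too little to do so.

## 4. A General Limit on Certifiable Noise

### 4.1 Preliminaries

Let $U$ be a finitely supported random vector in $\mathbb Z^n$. It will record the positions of the training examples along one direction. Let $S$ be independent of $U$, with independent Bernoulli$(t)$ entries.

We say that $U$ is *$(t,\theta,\kappa)$-hypercontractive*, where $\theta\in(0,1)$ and $\kappa>0$, if for both signs and all $F,G\ge0$,
$$\mathbb E\big[F(U)^{1-\theta+\kappa}\,G(U\pm S)^\theta\big]\le\big(\mathbb EF(U)\big)^{1-\theta+\kappa}\big(\mathbb EG(U\pm S)\big)^\theta. \tag{3}$$
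For $\kappa=0$ this would be Hölder's inequality.

A *$(\tau,R)$-Gaussian* is a law on $\{j\in\mathbb Z:|o+\tau j|\le R\}$ with weights proportional to $e^{-(o+\tau j)^2/2}$, for some offset $o\in[0,\tau)$.

**Lemma 2.** Let $U$ have independent coordinates, each either constant or $(\tau,R)$-Gaussian.

- **(a)** There are absolute constants $\tau_0,c_0\in(0,1)$ such that, if $\tau\le\tau_0$, $R=\tau^{-1/2}$ and $t\le1/4$, then $U$ is $(t,\frac12,c_0t\tau^2)$-hypercontractive.
- **(b)** For all $\beta\in(0,1)$ and $R\ge1$ there are $\theta,c>0$ such that, if $\tau,t\le c$, then $U$ is $(t,\theta,(1-\beta)^4\theta t\tau^2)$-hypercontractive.

### 4.2 The information bound

**Theorem 1.** Let $U$ be $(t,\theta,\kappa)$-hypercontractive with $t\le r/n$. Let $v$ be a unit vector and $0<\tau\le\rho$. Write $Q_u$ for the law of $Z+\tau uv^\top$, and let $\bar Q=\mathbb EQ_U$. Suppose that $p\in[\frac12+\xi,1-\xi]$ is a certifying level for $Z$, where $\xi>0$.

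Then for every $\Lambda>0$ there are measures $L_u$ with
$$L_u\le Q_u\qquad\text{and}\qquad L_u\le\Lambda\bar Q,$$
such that $L_U$ has total mass greater than $1-\frac32(p-\frac12)$, except with probability at most
$$20\,\xi^{-\theta}(\Lambda\xi)^{-\kappa}.$$

*Proof (sketch).* We remove from $Q_u$ the outputs that are more than $\Lambda$ times likelier than under $\bar Q$. By (3), most of these outputs are very unlikely under both $Q_{u+S}$ and $Q_{u-S}$. Because the noise is additive, the second comparison translates into another test between $Q_u$ and $Q_{u+S}$. If too much mass was removed, a mixture of the two tests violates (2). Details are in Appendix A.2.

We call $u$ *good* if $L_u$ has the stated mass. We make three observations.

- **The retained draws decide the vote.** Suppose $\mathcal D$ has features $\bar X+\tau uv^\top$ with $u$ good, and $q(y\mid x,\mathcal D)\ge p$. Then
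$$\int y\,\bar h\big(x,(\bar X+W,\mathbf y)\big)\,dL_u(W)\ \ge\ (2p-1)-\tfrac32\big(p-\tfrac12\big)=\tfrac12\big(p-\tfrac12\big). \tag{4}$$
- **They carry at most $\log\Lambda$ nats.** With $\xi\approx1/N$ and Lemma 2(b), it is enough to take $\log(\Lambda\xi)$ slightly above $n\log N/(r\rho^2)$.
- **Gaussian noise meets this bound.** For large $\sigma$ it passes about $n/(2\sigma^2)$ nats, and (1) requires $2\sigma^2\approx r\rho^2/\log N$.

## 5. A Sharp Threshold for Certification

### 5.1 The task

Fix a sign matrix $A\in\{\pm1\}^{M\times M}$ and a number $R\ge1$. An example is built from three independent variables:

- a pixel $b\in\rho(\mathbb Z+\frac12)\cap[-R,R]$, with weights proportional to $e^{-b^2/2}$;
- a uniform index $z\in[M]$;
- a uniform sign $s$.

It has two features. The first is $b$. The second is a tag that encodes $(z,s,|b|)$ injectively as an integer multiple of $n$. Concept $a\in[M]$ assigns the label
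$$y=s\cdot\mathrm{sgn}(b)\cdot A_{az}.$$
The lower bound uses only one-pixel backdoors, which change $b$ by one quantization level.

### 5.2 The threshold

**Theorem 2.** For all $\alpha,\gamma\in(0,1)$ there are $R$ and $c>0$ with the following property. Suppose that
$$\rho\le c,\qquad r\le cn,\qquad n\ge(\log M)/c,\qquad 1/c\le N\le M^c.$$
Then there is a matrix $A$, depending only on $M$ and $\gamma$, for which both statements hold.

1. If $r\rho^2\ge(1+\gamma)\dfrac{n\log N}{\log M}$, every pipeline has certified accuracy at most $\frac12+\alpha+\gamma$. This remains true if the law of the noise may depend on the training labels.
2. If $r\rho^2\le(1-\gamma)\dfrac{n\log N}{\log M}$, a pipeline with isotropic Gaussian noise has certified accuracy at least $1-\gamma$.

*Proof (sketch).* For part 1, we apply Theorem 1 with $\Lambda$ slightly below $M$. The vote in (4) is an inner product in $L^2(\bar Q)$. One vector depends on the concept and has norm at most $\sqrt\Lambda$. The other depends on the test index and has norm at most 1. Such inner products cannot match much more than half of a random sign matrix with the required margin. Part 2 is Shannon's threshold decoding for the Gaussian channel. Details are in Appendix B.

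**Discussion.** The task itself tolerates heavy poisoning. The rows of our matrix are nearly orthogonal. By Hoeffding's inequality, every wrong concept therefore mislabels at least $n/3$ training examples, except with probability $Me^{-n/25}$. On that event, empirical risk minimization is unaffected by arbitrary changes to fewer than $n/6$ examples, and the error counts certify this.

In contrast, fix $\rho$ and let $N$ be polynomial in $\log M$. Then the poisoning rate that any pipeline can certify tends to zero as $M$ grows, however large $n$ is.

## 6. Instantiating the Bound with Linear Classifiers

### 6.1 The lower bound

Let $\mathcal W$ be a set of $M\ge2$ unit vectors in $\mathbb R^d$. Features are drawn from $\mathcal N(0,I_d)$, and the concepts are $\mathrm{sgn}\langle w,x\rangle$ for $w\in\mathcal W$.

**Theorem 3.** Let $0<\varepsilon\le1/4$, and suppose that distinct vectors in $\mathcal W$ have inner product at most $\varepsilon^2/8$. If a pipeline that accepts only $p_A\ge\frac12+\varepsilon$ has certified accuracy at least $\frac12+\alpha+2\varepsilon$, then
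$$r\cdot\min\Big\{\rho^2,\ 1,\ \frac{\log M}{n}\Big\}\ \le\ C_\varepsilon\,\frac{n\log(2N)}{\log M},$$
where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof (sketch).* We apply Theorem 1 in the direction $w$. By (4), a constant number of retained draws produces a hypothesis that is correlated with the concept. Such a hypothesis narrows $w$ down to a constant number of candidates, which takes about $\log M$ nats. Details are in Appendix C.1.

### 6.2 Tightness and separation

**Theorem 4.** Fix $\varepsilon$ and $\alpha$. For infinitely many $d$, there are a set $\mathcal W$ as in Theorem 3 with $\log M=\Theta_\varepsilon(d)$ and a polynomial-time base classifier such that the following hold whenever $n\ge16000\,d$.

1. If $N_0(\alpha)\le N\le e^d$ and $r\rho^2\le n\log N/(200d)$, Gaussian RAB has certified accuracy at least $0.98$.
2. If $r\rho\le n/5$, then with probability at least $0.99$ the base classifier, trained once without noise, is correct and has a deterministic polynomial-time certificate.

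For $n=\Theta(d)$ and $\rho\le1$, Gaussian noise is thus optimal up to a constant factor among pipelines with confident votes. At $r=n/5$ and $\rho=1$, every such pipeline needs $e^{\Omega(d)}$ models, whereas one model suffices without smoothing.

## 7. Related Work

**Certified defenses against poisoning.** RAB [1] extends randomized smoothing [2] to the training set. Bagging [3] and BagFlip [4] use subsampling and discrete noise. Rose and Oprea [5] give a general certification procedure and compare Gaussian, Laplace and uniform noise, combined with bagging, in experiments. Saxena et al. [6] certify composed mechanisms, including DP-SGD. These works compute certificates for given mechanisms, whereas we bound what any additive noise can achieve. Dropping a row is the limit of adding very large noise to it.

**Limits of smoothing.** Yang et al. [7], Blum et al. [8] and Kumar et al. [9] proved the closest earlier lower bounds. They show that certifying a large test-time radius requires noise of large magnitude. In training, large magnitude alone does not prevent learning, because the noise may spare some rows or cancel across rows. We bound the certified accuracy directly. To our knowledge, no earlier result does so over all smoothing distributions on the training set as a function of the number of models.

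There are also limits that apply to all poisoning defenses [10, 11]. They cannot give our results, since our tasks can be defended at a constant poisoning rate.

**Information bounds from privacy.** Theorem 1 is related to max-information bounds for private algorithms on product distributions [12, 13] and to the mutual information bound for concentrated privacy [14]. The last of these already covers Gaussian noise. All of them start from a guarantee for a single record. Condition (2) gives only a guarantee for groups of $r$ records, with privacy loss about $\log N$ and failure probability up to $1/2$. Applying it to one record loses the factor $r$.

**Techniques.** Daniely and Feldman [15] use margin complexity to limit non-interactive locally private learning, and Appendix B uses margins in a similar spirit. The small margin of random sign matrices is classical [24]. Lemma 2 concerns hypercontractivity in the sense of Ahlswede and Gács [16]. Its proof combines Gross's passage from two points to the Gaussian [17], the Holley–Stroock comparison [18], and a convexity argument found in [19]. The binomial inequality in that proof is a variant of Wu's inequality for Poisson measures [20].

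## 8. Limitations

Our bounds concern certificates computed from vote counts. They do not bound the true robustness of the smoothed classifier. They also do not apply when $q$ is computed exactly, as in the $K$-NN algorithm of [1], or when the randomization depends on the features, as in DP-SGD.

The task in Theorem 2 is synthetic. Its matrix comes from the probabilistic method, and its quantization step equals $\rho$. Theorem 3 uses a standard task, but it assumes confident votes and label-independent noise, and it is matched only when $\rho^2=O(d/n)$.

Finally, we do not claim that Gaussian noise is best on every task. Subsampling, for example, can certify patterns of unbounded norm.

## 9. Discussion and Conclusion

We determined how far RAB can be improved in the worst case by changing its noise and its learner. On the task of Section 5, the Gaussian certificate cannot be improved even in its leading constant. For linear classifiers with confident votes, a constant poisoning rate can require exponentially many models. A general remedy must therefore use more information than vote counts, or randomness that depends on the data.

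## Appendix A. Proofs of the General Results

### A.1 Proof of Lemma 1

If no level is accepted, the certified accuracy is zero. Otherwise let $p^*\ge1/2$ be the infimum of the accepted levels.

Given the data, the correct label receives $\mathrm{Bin}(N,q)$ votes, where $q=q(y\mid x,\mathcal D)$. A certificate requires $\ell\ge p^*$, which has probability at most $\alpha$ when $q<p^*$. Changing $q$ by $2\xi$ changes the binomial law by at most $2N\xi$ in total variation. The probability is therefore at most $\alpha+2N\xi$ when $q<p^*+2\xi$.

If $p^*+2\xi>1$, this covers every $q$. Otherwise take $p=p^*+\xi$. ∎

### A.2 Proof of Theorem 1

Only finitely many laws $Q_u$ and $Q_{u\pm S}$ occur. Let $f_u$ denote their densities with respect to their sum, and let $\bar f=\mathbb Ef_U$. Define
$$H_u=\{f_u>\Lambda\bar f\},\qquad\mu_u=Q_u(H_u),$$
and let $L_u$ be the restriction of $Q_u$ to the complement of $H_u$. Both domination properties hold.

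Call $u$ *bad* if $\mu_u\ge\frac32(p-\frac12)$. In that case $\mu_u\ge\xi$. Put $g_u=f_u\mathbf 1_{H_u}/\mu_u$ for bad $u$, and $g_u=0$ otherwise. Define the overlaps
$$e_\pm(u,S)=\int\min\{g_u,\ f_{u\pm S}/\xi\}.$$

**Step 1: the overlaps are small on average.** Let $\bar g=\mathbb Eg_U$, so that $\bar g\le\bar f/\xi$. Wherever $g_u>0$, we have $g_u\ge f_u>\Lambda\xi\bar g$. Hence, at each point with $\bar g>0$, inequality (3) gives
$$\mathbb E\big[g_U^{1-\theta}f_{U\pm S}^\theta\big]\le(\Lambda\xi\bar g)^{-\kappa}\,\mathbb E\big[g_U^{1-\theta+\kappa}f_{U\pm S}^\theta\big]\le(\Lambda\xi)^{-\kappa}\,\bar g^{\,1-\theta}(\mathbb Ef_{U\pm S})^\theta.$$
Where $\bar g=0$, the left side vanishes. We integrate, using Hölder's inequality and $\min\{a,b\}\le a^{1-\theta}b^\theta$, to get
$$\mathbb E\,e_\pm(U,S)\le\xi^{-\theta}(\Lambda\xi)^{-\kappa}. \tag{5}$$

**Step 2: a bad $u$ has $e_++e_->1/5$ whenever $|S|\le r$.** Suppose not. Let $E^\pm=\{\xi g_u>f_{u\pm S}\}$. Then
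$$e_\pm=\int_{(E^\pm)^c}g_u+\frac{Q_{u\pm S}(E^\pm)}{\xi}\le\frac15,$$
so $Q_u(E^\pm)\ge\frac45\mu_u$ and $Q_{u\pm S}(E^\pm)\le\xi/5$.

The matrix $\Delta=\tau Sv^\top$ is an $(r,\rho)$-backdoor. For $E'=E^-+\Delta$, translation gives
$$Q_{u+S}(E')=Q_u(E^-)\ge\tfrac45\mu_u,\qquad Q_u(E')=Q_{u-S}(E^-)\le\xi/5.$$
Write $Q\phi=\int\phi\,dQ$. Both $\phi_0=\mathbf 1_{E^+}$ and $\phi_1=1-\mathbf 1_{E'}$ satisfy
$$Q_u\phi-Q_{u+S}\phi\ \ge\ \tfrac45\mu_u-\tfrac\xi5\ \ge\ p-\tfrac12. \tag{6}$$

We have $Q_u\phi_1\ge1-\xi/5\ge p$. Since $Q_{u+S}\phi_0\le\xi/5$, condition (2) forces $Q_u\phi_0<p$. Some convex combination $\phi$ of $\phi_0$ and $\phi_1$ therefore has $Q_u\phi=p$. By (6), $Q_{u+S}\phi\le1/2$, which contradicts (2).

**Step 3: conclusion.** The median of $\mathrm{Bin}(n,r/n)$ is $r$, and $t\le r/n$. So $\mathbb P(|S|\le r)\ge1/2$. Since $S$ is independent of $U$, Step 2 and (5) give
$$\tfrac1{10}\,\mathbb P(U\text{ is bad})\le2\,\xi^{-\theta}(\Lambda\xi)^{-\kappa}.\qquad∎$$

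### A.3 Proof of Lemma 2

Let $\theta\in(0,\frac12]$ and $t<1/2$. Define
$$D(x,y)=(1-\theta)x+\theta y-x^{1-\theta}y^\theta\ge0.$$

**Step 1: two points.** Under Bernoulli$(\omega)$, let $e(x)$ be the entropy of the function with $G_0=1$ and $G_1=x$. Both $e(x)$ and $D(x,1)$ vanish at $x=1$, as do their first derivatives. Since $1+\omega x\ge(\omega x)^\theta$,
$$e''(x)=\frac{\omega(1-\omega)}{x(1-\omega+\omega x)}\le\omega^{1-\theta}x^{-1-\theta}=\frac{\omega^{1-\theta}}{\theta(1-\theta)}\,\partial_x^2D(x,1).$$
By homogeneity and continuity, $\mathrm{Ent}(G)\le\frac{\omega^{1-\theta}}{\theta(1-\theta)}D(G_1,G_0)$ for all $G\ge0$.

**Step 2: laws comparable to a binomial.** Let $b_j$ be the weights of $\mathrm{Bin}(k,\omega)$. Applying Step 1 and (F1) to a function of the sum of $k$ bits gives
$$\mathrm{Ent}_b(G)\le\frac{\omega^{-\theta}}{\theta(1-\theta)}\sum_{j=1}^k j\,b_j\,D(G_j,G_{j-1}).$$

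Suppose that a law $\nu$, after an integer translation, is supported on an interval $I\subseteq\{0,\dots,J\}$ with $J\le k$. Suppose also that $\nu_j/b_j$ varies by a factor of at most $\Gamma$ on $I$. Extend $G$ from $I$ by constants on both sides. The variational formula in (F1) then gives
$$\mathrm{Ent}_\nu(G)\le\frac{\Gamma J\,\omega^{-\theta}}{\theta(1-\theta)}\sum_{j-1,j\in I}\nu_j\,D(G_j,G_{j-1}). \tag{7}$$

**Step 3: one coordinate.** Assume in addition that $\nu_j\le2\nu_{j-1}$ on $I$, and let
$$0<\kappa\le\frac{\theta(1-\theta)\,\omega^\theta\,t\,(1-(2t)^\theta)}{\Gamma J}. \tag{8}$$
Put $s=1/(1-\theta)\in(1,2]$ and $s'=1/(1-\theta+\kappa)\in[1,s]$. In this step $U\sim\nu$ and $S$ are scalars. We claim that for all $F\ge0$,
$$\big\|\mathbb E[F(U)\mid U-S]\big\|_s\le\|F(U)\|_{s'}. \tag{9}$$

For $x,y\ge0$, let
$$B(x,y)=x^s-y^s-sy^{s-1}(x-y)=s(s-1)(x-y)^2\int_0^1(1-\zeta)\big(y+\zeta(x-y)\big)^{s-2}d\zeta.$$
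For $\lambda\in(0,1]$ we have $y+\lambda\zeta(x-y)\ge\lambda(y+\zeta(x-y))$. As $s\le2$, this yields $B(y+\lambda(x-y),y)\le\lambda^sB(x,y)$. Since $s-1\ge\theta$,
$$\lambda x^s+(1-\lambda)y^s-\big(\lambda x+(1-\lambda)y\big)^s=\lambda B(x,y)-B(y+\lambda(x-y),y)\ge\lambda(1-\lambda^\theta)B(x,y).$$

Let $j-1,j\in I$. Given $U-S=j-1$, the event $U=j$ has probability
$$\lambda=\frac{t\nu_j}{t\nu_j+(1-t)\nu_{j-1}}\le2t.$$
With $G=F^s$, we have $B(F_j,F_{j-1})=sD(G_j,G_{j-1})$. Summing over $j$ and using (7) and (8),
$$\|F\|_s^s-\big\|\mathbb E[F\mid U-S]\big\|_s^s\ge st\big(1-(2t)^\theta\big)\sum_{j-1,j\in I}\nu_jD(G_j,G_{j-1})\ge s\kappa\,\mathrm{Ent}_\nu(G).$$

By Hölder's inequality, the map $\zeta\mapsto\|F\|_{1/\zeta}^s$ is log-convex, hence convex. Its derivative at $\zeta=1/s$ is $-s\,\mathrm{Ent}_\nu(G)$. Therefore $\|F\|_s^s-\|F\|_{s'}^s\le s\kappa\,\mathrm{Ent}_\nu(G)$, and (9) follows.

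**Step 4: products.** Inequality (9) is trivial for a constant coordinate, and it extends to independent coordinates by (F2). Apply it to $F^{1/s'}$, and use Hölder's inequality with exponents $s$ and $1/\theta$. This gives (3) for $U-S$.

The reflection of a $(\tau,R)$-Gaussian is again one, up to translation. So the same argument covers $U+S$.

**Step 5: the constants.** For (a), take $\omega=\theta=1/2$ and $k=2m$, where $m=\lceil2/\tau^2\rceil$. On the support, $|j|\le\tau^{-3/2}+1\le m/2$ when $\tau$ is small. There,
$$\log\frac{b_{m+j}}{b_m}=\sum_{l=1}^{|j|}\log\frac{m-l+1}{m+l}=-\frac{2j^2}{2m+1}+O\Big(\frac{j^4}{m^3}\Big)=-\frac{(o+\tau j)^2}{2}+O(1).$$
Hence $\Gamma=O(1)$ and $J=O(\tau^{-2})$. Neighboring weights differ by a factor of at most $e^{\tau R}\le2$. Now (8) gives (a).

For (b), take $\omega=\beta$, and choose $\theta$ so small that $(1-\theta)\beta^\theta\ge1-\beta$. Let $k=\lceil1/(\tau^2\beta(1-\beta))\rceil$ and translate by $\lfloor k\beta\rfloor$. As $\tau\to0$, the de Moivre–Laplace theorem gives $\Gamma\to1$, uniformly in the offset. Also $J=k\beta+O(R/\tau)$.

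For small $c$ we thus have $\Gamma J\le(1-\beta)^{-2}\tau^{-2}$, $e^{\tau R}\le2$ and $(2t)^\theta\le\beta$. Now (8) gives (b). ∎

## Appendix B. Proof of Theorem 2

Put $\beta=\gamma/20$. Choose $R$ so that $V=\mathbb Eb^2\ge1-\beta$ for all small $\rho$. Throughout, $c$ is sufficiently small in terms of $\alpha$ and $\gamma$. This makes $M$, $N$ and $n$ large.

### B.1 The matrix

**Lemma 3.** For large $M$, there is $A\in\{\pm1\}^{M\times M}$ with two properties.

1. For $a\ne a'$, we have $\frac1M\sum_zA_{az}A_{a'z}\le\beta/2$.
2. For any vectors $\varphi_a,\psi_z$ in a Hilbert space with $\|\varphi_a\|\le M^{1/2-\beta/4}$ and $\|\psi_z\|\le1$, at most a fraction $\frac12+\beta$ of the pairs $(a,z)$ satisfy $A_{az}\langle\varphi_a,\psi_z\rangle\ge1$.

*Proof.* Draw $A$ uniformly. By Hoeffding's inequality, property 1 holds with probability tending to 1.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and define
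$$Y=\sup_{\varphi,\psi}\ M^{-2}\sum_{a,z}A_{az}\,\mathrm{clip}\langle\varphi_a,\psi_z\rangle\ \ge0,$$
where the supremum is over vectors with the stated norms. We have
$$\sum_{a,z}A_{az}\langle\varphi_a,\psi_z\rangle\le\|A\|\Big(\sum_a\|\varphi_a\|^2\Big)^{1/2}\Big(\sum_z\|\psi_z\|^2\Big)^{1/2}.$$
So (F3) and (F4) give $\mathbb EY=O(M^{-\beta/4})$, and $Y\le2\beta$ with probability tending to 1. If a fraction $f$ of the pairs satisfies the inequality in property 2, then $Y\ge2f-1$. ∎

### B.2 The lower bound

Write the training pixels as $b_i=\rho(U_i+\frac12)$. Because of the signs $s_i$, the labels $\mathbf y$ are independent of $(a,U)$. We condition on $\mathbf y$ throughout. This fixes the law of $Z$, and the $U_i$ remain independent $(\rho,R)$-Gaussians.

Set $\xi=\beta/N$ and $\Lambda=M^{1-\beta}$. For small $c$, we have $\xi\ge2M^{-\beta/4}$ and $\Lambda\xi\ge M^{1-2\beta}$. By Lemma 1, it suffices to prove
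$$\mathbb P\big(q(y\mid x,\mathcal D)\ge p\big)\le\tfrac12+2\beta \tag{10}$$
for every certifying level $p\in[\frac12+\xi,1-\xi]$.

**Most training sets are good.** Apply Lemma 2(b) and Theorem 1 with $\tau=\rho$, $t=r/n$ and $v=e_1$. Then
$$\kappa\log(\Lambda\xi)\ge\theta(1-6\beta)\frac{r\rho^2}{n}\log M\ge\theta\Big(1+\frac\gamma3\Big)\log N.$$
Thus $U$ is good except with probability $20\beta^{-\theta}N^{-\theta\gamma/3}\le\beta$.

**Good training sets certify little.** Now condition also on the training tags and on the variables $(b,s)$ of the test example.

Under every concept, the signs of the training pixels are uniform and independent of the tags, so $\mathbf y$ is uniform given the tags. Consequently, the concept $a$ and the test index $z$ are still independent and uniform after conditioning.

The concept now determines $U=u_a$. The training features are $\bar X+\rho u_ae_1^\top$ for a fixed matrix $\bar X$, and the test input $x_z$ depends only on $z$. In $L^2(\bar Q)$, define
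$$\varphi_a=\frac2\xi\,\frac{dL_{u_a}}{d\bar Q},\qquad\psi_z(W)=s\,\mathrm{sgn}(b)\,\bar h\big(x_z,(\bar X+W,\mathbf y)\big).$$
Then $\|\psi_z\|\le1$. The density of $L_{u_a}$ is at most $\Lambda$ and has integral at most 1, so
$$\|\varphi_a\|\le2\sqrt\Lambda/\xi\le M^{1/2-\beta/4}.$$

If $u_a$ is good and $q(y\mid x_z,\mathcal D)\ge p$, then (4) gives $A_{az}\langle\varphi_a,\psi_z\rangle\ge1$. By Lemma 3, this has probability at most $\frac12+\beta$. Adding the probability that $U$ is not good proves (10). The certified accuracy is therefore at most $\frac12+\alpha+4\beta$. ∎

### B.3 The upper bound

Use isotropic Gaussian noise with
$$\sigma^2=\frac{(1-6\beta)Vn}{2\log M}\ge\frac1{4c}.$$
The base learner first recovers the tags by rounding to multiples of $n$. This fails with probability at most $2ne^{-n^2/(8\sigma^2)}\le1/M$. With $b_i'=b_i+\sigma g_i$ the noisy pixels, it then predicts with the concept $a'$ that maximizes
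$$T_{a'}=\sum_ib_i'\,y_is_i|b_i|\,A_{a'z_i}=\sum_i(b_i^2+\sigma g_ib_i)\,\chi_i,\qquad\chi_i=A_{az_i}A_{a'z_i}.$$

Fix $a$ and $a'$, and let $|l|\le1$. The summands are independent, and $\chi_i$ is independent of $b_i$. Integrating over $g_i$, each contributes a factor $\mathbb Ee^{Y}$ to $\mathbb Ee^{lT_{a'}/\sigma^2}$, where $Y=(l\chi+l^2/2)b^2/\sigma^2$.

For small $c$, we have $|Y|\le1$ and $\mathbb EY^2\le3R^2V/\sigma^4\le\beta^2V/(4\sigma^2)$. Using $e^Y\le1+Y+Y^2$,
$$\mathbb Ee^{lT_{a'}/\sigma^2}\le\exp\Big(\frac{nV}{\sigma^2}\Big(l\,\mathbb E\chi+\frac{l^2}2+\frac{\beta^2}4\Big)\Big).$$

For $a'\ne a$, we have $\mathbb E\chi\le\beta/2$, and the choice $l=1$ gives
$$\mathbb P\big(T_{a'}\ge(1-\beta)nV\big)\le M^{-(1-4\beta)/(1-6\beta)}\le M^{-1-2\beta}.$$
For $a'=a$, we have $\chi=1$, and the choice $l=-\beta$ gives
$$\mathbb P\big(T_a\le(1-\beta)nV\big)\le M^{-\beta^2/2}.$$

Each model thus finds $a$ except with probability $3M^{-\beta^2/2}$. Since $N\le M^c$, all $N$ models find it with probability at least $1-\gamma$. In that case $p_A=\alpha^{1/N}$, and
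$$\sigma^2\Phi^{-1}(p_A)^2\ge2(1-\beta)\sigma^2\log N\ge(1-8\beta)\frac{n\log N}{\log M}>r\rho^2.$$
So (1) certifies the correct label. ∎

## Appendix C. Linear Classifiers

### C.1 Proof of Theorem 3

Let $\xi=\varepsilon/(2N)$. By Lemma 1, there is a certifying level $p\in[\frac12+\varepsilon,1-\xi]$ with
$$\mathbb P\big(q(y\mid x,\mathcal D)\ge p\big)\ge\tfrac12+\varepsilon. \tag{11}$$
Put $\tau^2=\min\{\rho^2,\ \tau_0^2,\ (\log M)/(12n)\}$.

**Step 1: decomposing the features.** Let $U_i=\lfloor\langle w,x_i\rangle/\tau\rfloor$ if $|\langle w,x_i\rangle|\le\tau^{-1/2}$, and $U_i=0$ otherwise. Put $\bar x_i=x_i-\tau U_iw$. The pair $(w,\bar x_i)$ determines which case occurred. Given $(w,\bar X)$, the $U_i$ are therefore independent, and each is constant or $(\tau,\tau^{-1/2})$-Gaussian.

Conditionally on $(w,\bar X)$, apply Lemma 2(a) and Theorem 1 with
$$v=w,\qquad t=\frac r{4n},\qquad\kappa=c_0t\tau^2,\qquad\Lambda=\frac1\xi\Big(\frac{40}{\varepsilon\sqrt\xi}\Big)^{1/\kappa}.$$
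Then $U$ is good except with probability $\varepsilon/2$, and $\kappa\log\Lambda=O_\varepsilon(\log(2N))$.

**Step 2: $\bar X$ says little about the labels.** Let $\pi(\mathbf y)=\mathbb P(\mathbf y\mid w,\bar X)$ and $\eta_i=\mathbb E[y_i\mid w,\bar x_i]$.

In the first case above, order the points $o+\tau j$ by absolute value. Their signs alternate and their weights $e^{-(o+\tau j)^2/2}$ are nonincreasing. The signed sum of the weights is thus at most 1 in absolute value. The total weight is at least $e^{-1/2}/\tau$, from the points in $[-1,1]$. Hence $\eta_i^2\le e\tau^2$.

The second case has probability at most $3\tau^2$, by the Gaussian fourth moment. It follows that
$$\mathbb E[2^n\pi(\mathbf y)]=(1+\mathbb E\eta_1^2)^n\le e^{6n\tau^2}\le\sqrt M. \tag{12}$$

**Step 3: a few retained draws learn the concept.** Let $m=\lceil8\varepsilon^{-2}\log(8/\varepsilon)\rceil$. Given matrices $W_1,\dots,W_m$, form the hypothesis
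$$\hat h(x)=\mathrm{sgn}\sum_{l=1}^m\bar h\big(x,(\bar X+W_l,\mathbf y)\big).$$
Let $E_{\mathbf y}$ be the set of $(W_1,\dots,W_m)$ for which $\hat h$ has correlation at least $\varepsilon/2$ with $\mathrm{sgn}\langle w,\cdot\rangle$. This set also depends on $(w,\bar X)$.

By (11), with probability at least $\varepsilon$ over $(w,\mathcal D)$, the test points with $q\ge p$ have measure at least $\frac12+\frac\varepsilon2$. With probability at least $\varepsilon/2$, this holds and $U$ is also good. Fix such an outcome. Then $L_U$ has mass at least $1/4$.

Draw the $W_l$ independently from $L_U$, normalized to a probability measure. By (4) and Hoeffding's inequality, $\hat h$ errs at each of these test points with probability at most $e^{-m\varepsilon^2/8}\le\varepsilon/8$. With probability at least $1/2$, the errors among them have measure at most $\varepsilon/4$, and then $E_{\mathbf y}$ occurs. Therefore
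$$\mathbb E\,L_U^{\otimes m}(E_{\mathbf y})\ge\varepsilon\,4^{-m-1}. \tag{13}$$

**Step 4: random labels do not.** Distinct concepts have correlation $\frac2\pi\arcsin\langle w,w'\rangle\le\varepsilon^2/8$. If one hypothesis has correlation at least $\varepsilon/2$ with $k$ concepts, Cauchy–Schwarz gives $(k\varepsilon/2)^2\le k+k^2\varepsilon^2/8$. Thus $k\le8/\varepsilon^2$.

Let $P=\mathbb E[Q_U^{\otimes m}\mid w,\bar X]$. Draw $(W_l)$ from $P$, and draw independent uniform labels $\mathbf y'$. The matrices $\bar X+W_l$ are then jointly distributed as $X+Z_l$, where $X$ is standard Gaussian whatever $w$ is. So $\hat h$ is independent of $w$, and
$$\mathbb E\sum_{\mathbf y'}2^{-n}P(E_{\mathbf y'})\le\frac{8}{\varepsilon^2M}. \tag{14}$$

**Step 5: change of measure.** Let $T=4^{m+2}/\varepsilon$. Let $\mathcal G$ be the set on which the density of $\bar Q^{\otimes m}$ is at most $T$ times that of $P$. We use three facts.

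- We have $P(\mathcal G^c)\le1/T$, so $\mathbb EL_U^{\otimes m}(\mathcal G^c)\le1/T$.
- On $\mathcal G$, we have $L_U^{\otimes m}\le\Lambda^mT\,P$.
- By (12), the event $2^n\pi(\mathbf y)>T\sqrt M$ has probability at most $1/T$.

Together with (14), these give
$$\mathbb E\,L_U^{\otimes m}(E_{\mathbf y})\le\frac2T+\Lambda^mT\cdot T\sqrt M\cdot\frac8{\varepsilon^2M}.$$
The term $2/T$ is half of the lower bound in (13). It follows that $\frac12\log M\le m\log\Lambda+O_\varepsilon(1)$.

Multiplying by $\kappa\le1$ gives $\kappa\log M=O_\varepsilon(\log(2N))$. Since $\kappa=c_0r\tau^2/(4n)$, this proves the theorem. ∎

### C.2 Proof of Theorem 4

We use concatenated codes with generalized minimum distance decoding [23]. For every $\zeta<1/2$, there are binary codes of infinitely many lengths $d$ with rate bounded away from zero and distance at least $\zeta d$, which can be decoded in polynomial time from fewer than $\zeta d/2$ errors.

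Take $\zeta=\frac12-\frac{\varepsilon^2}{16}$, and scale the codewords into $\{\pm d^{-1/2}\}^d$. This gives a set $\mathcal W$ with the required size and inner products.

The base classifier computes
$$\hat v=\sqrt{\pi/2}\;\frac1n\sum_iy_ix_i,$$
decodes the signs of $\hat v$ to a codeword $\hat w$, and predicts $\mathrm{sgn}\langle\hat w,x\rangle$. If $\hat v$ is within distance $2/5$ of a codeword, at most $4d/25$ signs differ, so that codeword is returned.

Given $w$, we have $\mathbb E\hat v=w$ and $\mathbb E\|\hat v-w\|^2\le\pi d/(2n)$. By Markov's inequality, $\|\hat v-w\|\le1/10$ with probability at least $0.99$. Assume this event.

**Part 1.** Take $\sigma^2=n/(200d)$. Smoothing adds $\mathcal N(0,\frac{\pi}{400d}I_d)$ to $\hat v$. By Gaussian concentration, this vector has norm at most $3\sqrt{\pi/400}<3/10$, except with probability $e^{-2d}$.

All $N\le e^d$ models therefore return $w$, except with probability $e^{-d}$, which is at most $0.01$ for $d\ge5$. For $N\ge N_0(\alpha)$ we have $\Phi^{-1}(\alpha^{1/N})^2>\log N$, so (1) holds.

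**Part 2.** The defender checks that $\|\hat v-\hat w\|\le1/10$. An $(r,\rho)$-backdoor moves $\hat v$ by at most $\sqrt{\pi/2}\,r\rho/n<3/10$. Whenever the check succeeds, every such backdoor therefore leaves $\hat w$, and hence every prediction, unchanged. On the assumed event, the check succeeds and $\hat w=w$. ∎
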